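\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Nearest Neighbour Estimates of Gradients under Arbitrary Designs:\\
Universal Consistency and Sharp Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Stone's theorem, nearest neighbour averages estimate a regression function
consistently whatever the law $\mu$ of the covariates. We prove the counterpart
of this theorem for the gradient. For every $\mu$ on $\R^D$ and every locally
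Lipschitz regression function, a constrained least squares slope computed from
the $k$ nearest neighbours converges in all the directions of the
Alberti--Marchese bundle of $\mu$. This property holds if and only if
$k/n\to0$ and $k/n^{2/3}\to\infty$. No estimator can achieve it in further
directions, and local least squares loses it for every norm that does not come
from an inner product. When the data are carried by smooth curves, we also
determine the minimax risk for each design separately, up to constants. It is
attained by a single estimator that does not know the design. In particular the
rate is $n^{-1/(4+d)}$ on a set of dimension $d$, with no manifold assumption.
\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair, where $X$ has law $\mu$ on $\R^D$ and $Y$ is real
and square integrable, and let $m(x)=\E[Y\mid X=x]$. One observes $n$
independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of the pair. The theory of
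nonparametric regression starts from a theorem of Stone \cite{stone77}: if
$k\to\infty$ and $k/n\to0$, the average response of the $k$ nearest neighbours
($k$-NN) is consistent for $m$, with no condition on $\mu$. The choice of the
norm plays no role in results of this kind \cite{ckp}. Suitably constrained
local polynomial estimates of $m$ are universally consistent too
\cite{stone77,kohler}, and $k$-NN averages adapt to the intrinsic dimension of
$\mu$ \cite{kpotufe}.

The theory of the gradient $\nabla m$ has so far required much more structure.
The optimal rates of \cite{stone82} assume a density bounded away from zero.
Ausset, Cl\'emen\c{c}on and Portier \cite{acp} study the slope of a local linear
$k$-NN fit with a Lasso penalty. They obtain the pointwise rate $n^{-1/(4+D)}$
under a positive Lipschitz density, and they leave open an extension that would
follow the geometry of the data and its intrinsic dimension. The closest results
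in that direction \cite{mwz,abt,chengwu}, which follow \cite{bickelli}, assume
that $\mu$ has a regular density on a smooth manifold. Such hypotheses exclude
mixtures of strata of different dimensions, outputs of generative models with
folds or degenerate Jacobians, and laws with fractal components. To our
knowledge, no consistency theorem for the gradient covers all designs.

A first obstacle is that the target has to be defined. If $\mu$ lives on a
curve, the data only carry information on the derivative along that curve.
Alberti and Marchese \cite{am} attached to any measure $\mu$ a field of subspaces
$V(x)$ along which all Lipschitz functions are differentiable $\mu$-almost
everywhere. We show that this field also governs the statistical problem.

Our first result is that a $k$-NN slope, computed with no knowledge of $\mu$ or
$V$, is consistent along $V$ for every $\mu$, exactly when
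$n^{2/3}\ll k\ll n$. Our second result shows that the threshold $n^{2/3}$, the
use of Euclidean neighbours and the restriction to $V$ are all forced. Our third
result is nonasymptotic and answers the question of \cite{acp}. For designs
carried by smooth curves, the minimax squared risk is of order $\int h_n^2d\mu$,
where the radius $h=h_n(x)$ solves $nh^4\mu(\B(x,h))\approx1$, and a data-driven
number of neighbours attains it.

Section \ref{sec:background} defines the target and the estimator. Section
\ref{sec:main} states the three theorems, Section \ref{sec:app} applies them, and
Section \ref{sec:conclusion} lists what remains open. The proofs, and an
extension to higher smoothness, are in Section \ref{sec:proofs}.

\section{Background - The Distribution-Free Framework}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean norm, $\B(x,r)$ for the \emph{open} ball,
$e_1,\ldots,e_D$ for the canonical basis and $\mathcal H^1$ for the
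one-dimensional Hausdorff measure. A set is $r$-separated if its points are at
mutual distances at least $r$. The letter $C$ denotes universal constants and
$C_D$ constants that depend on $D$ only. Their values may change from line to
line. The point $X$ is always independent of the sample.

\medskip\noindent{\bf The gradient with respect to a measure.}
Consider the measurable families $(E_w)$ of $1$-rectifiable sets, with a mixing
measure $\pi$, such that $\int\mathcal H^1|_{E_w}\,\pi(dw)$ is finite and
absolutely continuous with respect to $\mu$. The \emph{decomposability bundle}
$V$ of $\mu$ \cite{am} is the smallest Borel field of linear subspaces, up to
$\mu$-null sets, that contains the tangent line of $E_w$ at $\mathcal H^1$-almost
every point of $\pi$-almost every $E_w$, for each such family. Thus $V=\R^D$ if
$\mu$ has a density, $V$ is the tangent space if $\mu$ has a density on a $C^1$
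submanifold, and $V=\{0\}$ if $\mu$ is discrete.

Let $P_x$ be the orthogonal projection onto $V(x)$. A function $f$ is
differentiable along $V$ at $x$ if there is a vector $\nabla_\mu f(x)\in V(x)$
such that
\[
f(x+v)=f(x)+v\tp\nabla_\mu f(x)+o(\|v\|),\qquad v\in V(x).
\]
If $f$ is differentiable at $x$, then $\nabla_\mu f(x)=P_x\nabla f(x)$.

\medskip\noindent{\bf The estimator.}
Let $N(x,r)=\#\{i:X_i\in\B(x,r)\}$. We use one of the two radii
\begin{equation}\label{eq:radii}
\hat\tau_k(x)=\sup\{r\in[0,1]:N(x,r)\le k\},\qquad
\hat\tau_\star(x)=\sup\{r\in[0,1]:r^4N(x,r)\le1\}.
\end{equation}
Apart from ties and from the cap at $1$, the first ball contains exactly the $k$
nearest neighbours of $x$. The second radius balances bias and variance without
reference to any dimension. Given either radius $\hat\tau$, let $\bar X$ be the
mean of the points of $\B(x,\hat\tau)$ and, summing over these points, set
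\[
\hat S=\sum_i(X_i-\bar X)(X_i-\bar X)\tp,\quad
\hat c=\sum_i(X_i-\bar X)Y_i,\quad
\hat H=\frac12\sum_i\big(\hat\tau^2-\|X_i-x\|^2\big).
\]
Let $\hat\Pi$ be the orthogonal projection onto the eigenspaces of $\hat S$ with
eigenvalue smaller than $\max(\hat H/2,1)$. Fix $M\ge0$. The estimate is the
slope $b$ that solves
\begin{equation}\label{eq:est}
\min\Big\{\sum_{i:X_i\in\B(x,\hat\tau)}\big(Y_i-b_0-b\tp(X_i-x)\big)^2:\
b_0\in\R,\ b\in\R^D,\ \|\hat\Pi b\|\le M\Big\},
\end{equation}
taken of least norm if there are several. We denote it by $\hat\beta_k(x)$ or
$\hat\beta_\star(x)$ according to the radius. It is ordinary local least squares,
except that the slope is kept bounded in the directions where the neighbours have
little spread.

\medskip\noindent{\bf Technical assumptions.}
For consistency we need only the following condition. It holds if $m$ is locally
Lipschitz, or if $m$ is differentiable $\mu$-almost everywhere.

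\begin{assumption}\label{as:lip}
$\E[Y^2]<\infty$, and $m$ has a version on $\R^D$ such that
$\limsup_{z\to x}|m(z)-m(x)|/\|z-x\|<\infty$ for $\mu$-almost every $x$.
\end{assumption}

Then $\nabla_\mu m$ exists $\mu$-almost everywhere (Proposition
\ref{prop:moments}). We call an estimator $\hat\beta$ \emph{universally
consistent} if, for every law of $(X,Y)$ that satisfies Assumption \ref{as:lip},
\[
P_X\hat\beta(X)\longrightarrow\nabla_\mu m(X)\quad\text{in probability as }n\to\infty .
\]
The next two assumptions are used for rates only. The first is a global version
of the smoothness condition of \cite{acp}.

\begin{assumption}\label{as:smooth}
$\operatorname{Var}(Y\mid X)\le\sigma^2$, and $m$ belongs to the class
$\mathcal F$ of differentiable functions such that $\|\nabla m(x)\|\le M$ and
$|m(z)-m(x)-\nabla m(x)\tp(z-x)|\le L\|z-x\|^2$ for all $x,z$.
\end{assumption}

The second describes where, and in which direction, the error is measured.

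\begin{assumption}\label{as:curves}
$\Gamma:[0,1]\to\R^D$ is a random curve such that $\|\Gamma'\|\le1$ and $\Gamma'$
is $K$-Lipschitz, and $T$ is uniform on $[0,1]$. The sample, $\Gamma$ and $T$ are
independent. The law $\nu$ of $\Gamma(T)$ satisfies $\nu\le\Lambda\mu$.
\end{assumption}

This is a smooth version of the test plans of \cite{ags}. The curves are unknown
to the statistician, and they may cross or accumulate in any way. With
$\xi=\Gamma(T)$ and $\dot\xi=\Gamma'(T)$, the risk of an estimator is
\[
\mathcal R(\hat\beta,m)=\E\Big[\big(\dot\xi\tp(\hat\beta(\xi)-\nabla m(\xi))\big)^2\Big].
\]

\section{Main Results - Consistency and Rates for Every Design}\label{sec:main}

\begin{theorem}\label{th:stone}
Let $D\ge1$ and $M\ge0$. The estimator $\hat\beta_{k}$, with $k=k_n$, is
universally consistent if and only if
\[
k/n\to0\qquad\text{and}\qquad k/n^{2/3}\to\infty .
\]
The estimator $\hat\beta_\star$ is universally consistent.
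\end{theorem}

The usual analysis of local linear fits combines a Taylor expansion of $m$ with a
lower bound on $\hat S$. Neither is available here. Across $V$, the function $m$
may stay nonlinear at all scales and $\hat S$ may degenerate at any speed. We
integrate by parts instead, which shows that
\[
P_x\hat S\approx\hat HP_x\qquad\text{and}\qquad P_x\hat c\approx\hat H\,\nabla_\mu m(x).
\]
So $V(x)$ nearly lies in an eigenspace of $\hat S$, and the eigenvalue is the
observable quantity $\hat H$. This explains the threshold in \eqref{eq:est}. The
two relations are useless if almost all the neighbours lie near the boundary of
the ball, which does happen for general measures. Proposition
\ref{prop:doubling} shows that it rarely happens where $V\neq\{0\}$.

To state the converse results, let $\tilde\beta$ be the estimator of \cite{acp}:
the slope that minimizes
$\sum_i(Y_i-b_0-b\tp(X_i-x))^2+\lambda\|b\|_1$, the sum being over the $k$ nearest
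neighbours of $x$ for a given norm.

\begin{theorem}\label{th:converse}
\begin{itemize}
\item[(i)] If $\liminf k/n^{2/3}<\infty$, no estimator whose value at $x$ uses
only the responses of the $k$ nearest neighbours of $x$ is universally
consistent.
\item[(ii)] Let $D\ge2$ and consider a norm that does not come from an inner
product. For all deterministic sequences $\lambda\ge0$ and $k$ with $k\to\infty$
and $k/n\to0$, the estimator $\tilde\beta$ is not universally consistent. It
fails for a Lipschitz function observed without noise.
\item[(iii)] Fix $\mu$ and a Borel vector field $v$ with
$\mu\{x:v(x)\notin V(x)\}>0$, and let the noise be independent and standard
Gaussian. Let $\hat g_n$ be any estimator, possibly depending on $\mu$ and $v$,
such that $\hat g_n(X)\to v(X)\tp\nabla m(X)$ in probability for all
$m\in C_c^\infty(\R^D)$. Then there is a $1$-Lipschitz $m$ for which
$\hat g_n(X)$ does not converge in distribution.
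\end{itemize}
\end{theorem}

By (i), the classical choice $k\sim n^{4/(4+D)}$ is too small for universal
consistency as soon as $D\ge2$. Part (ii) applies to the $\ell_\infty$-norm used
in \cite{acp}. The local designs in its proof are well conditioned, so the
failure comes from the shape of the ball. Part (iii) and Theorem \ref{th:stone}
characterize the bundle in statistical terms. A field $v$ lies in $V$ if and only
if some estimator of the derivative along $v$ is consistent for smooth functions
and converges for all Lipschitz functions. By \cite{dpr}, this is the case for
all fields if and only if $\mu$ has a density.

We turn to rates. The population version of $\hat\tau_\star$ is
\[
h_n(x)=\sup\{r>0:nr^4\mu(\B(x,r))\le1\}.
\]
Let $J$ be the largest number of points of an $r/4$-separated subset of
$\supp\nu$ in a ball of radius $3r$, over all $r\le1$. It is controlled by the
doubling constant of the set $\supp\nu$, and $J\le25^D$ in all cases.

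\begin{theorem}\label{th:rate}
Suppose that Assumptions \ref{as:smooth} and \ref{as:curves} hold, let $n\ge1$,
and set $\Xi=\Lambda(L^2+M^2+D\sigma^2)(D+K^2)$.
\begin{itemize}
\item[(i)] If $\supp\nu$ can be covered by $Ar^{-d}$ balls of radius $r$ for every
$r\le1$, then
\[
\mathcal R(\hat\beta_\star,m)\le C\,J\,\Xi\,(A/n)^{2/(4+d)}.
\]
\item[(ii)] If $\supp\mu$ has diameter at most $1$, then
\[
\mathcal R(\hat\beta_\star,m)\le C_D\,\Xi\int h_n^2\,d\mu .
\]
\item[(iii)] In the setting of (ii), suppose also that $\mu\le\Lambda\nu$, that
$\|\Gamma'\|\ge1/\Lambda$, that the noise is independent with law
$\mathcal N(0,\sigma^2)$, and that $L,M,\sigma>0$. Then
\[
\inf_{\hat\beta}\sup_{m\in\mathcal F}\mathcal R(\hat\beta,m)\ge c\int h_n^2\,d\mu .
\]
The infimum includes the estimators that know $\mu$ and the law of $\Gamma$, and
$c>0$ depends only on $D,\Lambda,L,M,\sigma$.
\end{itemize}
\end{theorem}

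Parts (ii) and (iii) match for each design and each sample size. In (i), $d$ is
the dimension of the set on which the error is measured, and the rest of $\mu$ is
arbitrary. Radii of the type $h_n$ are known to govern the estimation of $m$
itself under irregular designs on the line \cite{gaiffas,shz}.

Unlike for $m$, the dimension alone cannot determine the rate, and some
smoothness of the curves is needed. Take $1\le\gamma\le2$, $w=n^{-1/(2\gamma)}$,
the curve $\Gamma(t)=\frac12(t,w^\gamma\sin(t/w))$ and $\mu=\nu$. These curves are
bounded in the H\"older norm of order $\gamma$. With standard Gaussian noise, the
samples generated by $m=0$ and by $m(z)=z_2$ are at Kullback divergence at most
$1/8$, while the derivatives along $\Gamma$ differ by
$\frac12w^{\gamma-1}\cos(t/w)$. The risk of any estimator is therefore at least of
order $n^{-(\gamma-1)/\gamma}$ for one of the two functions. This exceeds
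$n^{-2/5}$ when $\gamma<5/3$.

\section{Applications}\label{sec:app}

\subsection{Variable Selection}

The trees of \cite{acp} choose their cuts from estimated partial derivatives.
Suppose that the $j$-th covariate has a conditional density given the others.
Then $e_j\in V$ almost everywhere, so Theorem \ref{th:stone} gives
$e_j\tp\hat\beta_\star(X)\to\partial_jm(X)$ in probability. The other covariates
may be categorical, functions of one another, or singular in any other way.

\subsection{Disentanglement}

Suppose that $X=G(T,W)$, where $T$ is a real latent factor with a conditional
density given $W$, and $G$ is Lipschitz in its first argument. By the area
formula, $\partial_tG(T,W)\in V(X)$ almost surely. Hence, if $m$ is locally
Lipschitz,
\[
\partial_tG(T,W)\tp\hat\beta_\star(X)\longrightarrow\partial_t(m\circ G)(T,W)
\quad\text{in probability.}
\]
One estimate, computed in the observed space, thus gives the effect of each
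continuous factor of any such latent model.

Suppose next that $X=G(Z)$, where $Z$ has a density bounded below on $[0,1]^d$
and $G$ is $1$-Lipschitz with a Lipschitz Jacobian. Theorem \ref{th:rate}(i)
applies to the images of the coordinate lines. It gives the root mean square rate
$n^{-1/(4+d)}$ for the derivative along each factor, even if $G$ is not injective
or its Jacobian degenerates.

\subsection{Manifolds and their Mixtures}

Suppose that $\mu$ dominates a positive multiple of the volume measure of a smooth
compact $d$-dimensional submanifold without boundary. Let $\Gamma$ be a unit speed
geodesic with uniform initial position and direction. By the invariance of the
Liouville measure, $d\cdot\mathcal R$ is the mean squared error of the tangential
gradient over the manifold, and Theorem \ref{th:rate}(i) shows that it is
$O(n^{-2/(4+d)})$. For a mixture of such manifolds, which may intersect or be
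tangent, the same estimator attains on each of them the rate of its own
dimension.

\section{Conclusion}\label{sec:conclusion}

Gradients can be estimated by nearest neighbours under any design. The
decomposability bundle gives the directions in which this is possible for all
Lipschitz functions, and $\int h_n^2d\mu$ gives the risk along smooth curves. Two
questions remain open. We do not know the optimal rate for curves of smoothness
strictly between $1$ and $2$. Nor do we know whether a sparsity assumption, as in
\cite{acp}, can reduce the polynomial dependence of $\Xi$ on $D$.

\begin{thebibliography}{99}\small
\bibitem{abm} G. Alberti, D. Bate and A. Marchese. On the closability of
differential operators. \emph{J. Funct. Anal.}, 2025.
\bibitem{am} G. Alberti and A. Marchese. On the differentiability of Lipschitz
functions with respect to measures in the Euclidean space. \emph{Geom. Funct.
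Anal.}, 26, 2016.
\bibitem{afp} L. Ambrosio, N. Fusco and D. Pallara. \emph{Functions of Bounded
Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{ags} L. Ambrosio, N. Gigli and G. Savar\'e. Calculus and heat flow in
metric measure spaces and applications to spaces with Ricci bounds from below.
\emph{Invent. Math.}, 195, 2014.
\bibitem{abt} A. Aswani, P. Bickel and C. Tomlin. Regression on manifolds:
estimation of the exterior derivative. \emph{Ann. Statist.}, 39, 2011.
\bibitem{acp} G. Ausset, S. Cl\'emen\c{c}on and F. Portier. Nearest neighbour
based estimates of gradients: sharp nonasymptotic bounds and applications.
arXiv:2006.15043, 2020.
\bibitem{bickelli} P. Bickel and B. Li. Local polynomial regression on unknown
manifolds. \emph{IMS Lecture Notes Monogr. Ser.}, 54, 2007.
\bibitem{bcj} G. Bouchitt\'e, T. Champion and C. Jimenez. Completion of the space
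of measures in the Kantorovich norm. \emph{Riv. Mat. Univ. Parma}, 2005.
\bibitem{ck} P. Callahan and S. R. Kosaraju. A decomposition of multidimensional
point sets with applications to $k$-nearest-neighbors and $n$-body potential
fields. \emph{J. ACM}, 42, 1995.
\bibitem{chengwu} M.-Y. Cheng and H.-T. Wu. Local linear regression on manifolds
and its geometric interpretation. \emph{J. Amer. Statist. Assoc.}, 108, 2013.
\bibitem{ckp} B. Collins, S. Kumari and V. Pestov. Universal consistency of the
$k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894, 2020.
\bibitem{dpr} G. De Philippis and F. Rindler. On the structure of
$\mathcal A$-free measures and applications. \emph{Ann. of Math.}, 184, 2016.
\bibitem{dnm} G. Del Nin and A. Merlo. Endpoint Fourier restriction and
unrectifiability. \emph{Proc. Amer. Math. Soc.}, 150, 2022.
\bibitem{eaton} M. Eaton. A characterization of spherical distributions.
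\emph{J. Multivariate Anal.}, 20, 1986.
\bibitem{fh} K. Fukunaga and L. Hostetler. The estimation of the gradient of a
density function, with applications in pattern recognition. \emph{IEEE Trans.
Inform. Theory}, 21, 1975.
\bibitem{gaiffas} S. Ga\"iffas. Convergence rates for pointwise curve estimation
with a degenerate design. \emph{Math. Methods Statist.}, 14, 2005.
\bibitem{kohler} M. Kohler. Universal consistency of local polynomial kernel
regression estimates. \emph{Ann. Inst. Statist. Math.}, 54, 2002.
\bibitem{kpotufe} S. Kpotufe. $k$-NN regression adapts to local intrinsic
dimension. \emph{NIPS}, 2011.
\bibitem{maly} J. Mal\'y. A simple proof of the Stepanov theorem on
differentiability almost everywhere. \emph{Expo. Math.}, 17, 1999.
\bibitem{mr} J. Mourtada and L. Rosasco. An elementary analysis of ridge
regression with random design. \emph{C. R. Math.}, 360, 2022.
\bibitem{mwz} S. Mukherjee, Q. Wu and D.-X. Zhou. Learning gradients on
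manifolds. \emph{Bernoulli}, 16, 2010.
\bibitem{shz} J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of
the nonparametric least squares estimator with applications to transfer learning.
\emph{Bernoulli}, 30, 2024.
\bibitem{stone77} C. Stone. Consistent nonparametric regression. \emph{Ann.
Statist.}, 5, 1977.
\bibitem{stone82} C. Stone. Optimal global rates of convergence for nonparametric
regression. \emph{Ann. Statist.}, 10, 1982.
\end{thebibliography}

\section{Technical Proofs}\label{sec:proofs}

\subsection{Additional Result - Higher Smoothness}

Let $s>1$ and $q=\lceil s\rceil-1$. Let $\mathcal F_s$ be the class of functions
whose partial derivatives of order at most $q$ are bounded by $M$, those of order
$q$ being $(s-q)$-H\"older with constant $M$. Replace $r^4$ by $r^{2s}$ in the
definitions of $\hat\tau_\star$ and $h_n$. On $\B(x,\hat\tau_\star(x))$, fit by
least squares a polynomial in $z-x$ of degree at most $q$ with coefficients in
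$[-M,M]$, and estimate $\nabla m(x)$ by its gradient at $x$.

\begin{theorem}\label{th:higher}
In Assumptions \ref{as:smooth} and \ref{as:curves}, replace $\mathcal F$ by
$\mathcal F_s$, and the Lipschitz condition on $\Gamma'$ by a bound $K$ on its
H\"older norm of order $s-1$. Then the three parts of Theorem \ref{th:rate} hold
for this estimator, with $(A/n)^{2(s-1)/(2s+d)}$ in (i) and $\int h_n^{2s-2}d\mu$
in (ii) and (iii). The constants depend only on $D,s,K,\Lambda,M,\sigma$.
\end{theorem}

\subsection{Auxiliary Results}

Call \emph{flow} a finite $\R^D$-valued measure $F=\vec F\,|F|$ whose
distributional divergence is a finite measure, that is, a normal $1$-current. The
\emph{density} of a measure always means the density of its absolutely continuous
part with respect to $\mu$.

\begin{lemma}[{\cite[Theorem 1.1 and Sections 5--6]{am}}]\label{lem:am}
\begin{itemize}
\item[(a)] Every Lipschitz function is differentiable along $V$ at $\mu$-almost
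every point.
\item[(b)] A field $v\in L^1(\mu)$ satisfies $v(x)\in V(x)$ for $\mu$-almost every
$x$ if and only if it is the density of a flow.
\item[(c)] If $F$ is a flow and $g$ is Lipschitz, the derivative $\partial_Fg$ of
$g$ in the direction $\vec F$ exists $|F|$-almost everywhere. If $g$ has compact
support, then $\int\partial_Fg\,d|F|=-\int g\,d(\dv F)$.
\end{itemize}
\end{lemma}

The next lemma collects Besicovitch's differentiation theorem and a standard
density estimate.

\begin{lemma}[{\cite[Chapter 2]{afp}}]\label{lem:bes}
\begin{itemize}
\item[(a)] If a finite real or vector measure $\eta$ has density $g$, then for
$\mu$-almost every $x$ we have $|\eta-g(x)\mu|(\B(x,r))=o(\mu(\B(x,r)))$ as
$r\to0$.
\item[(b)] The set of points $x$ with $\limsup_{r\to0}\mu(\B(x,r))/r=\infty$ is
$\mathcal H^1$-null.
\end{itemize}
\end{lemma}

We treat the two radii \eqref{eq:radii} together by writing
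$\hat\tau=\sup\{r\in[0,1]:r^aN(x,r)\le k\}$, where $(a,k)=(0,k_n)$ or
$(a,k)=(4,1)$. Since the balls are open, $\hat\tau^aN(x,\hat\tau)\le k$.

\begin{lemma}\label{lem:cond}
Suppose that $\mu(\{x\})=0$. Given $\hat\tau$ and the set
$\hat I=\{i:X_i\in\B(x,\hat\tau)\}$, the pairs $(X_i,Y_i)$, $i\in\hat I$, are
independent, with the law of $(X,Y)$ given $X\in\B(x,\hat\tau)$.
\end{lemma}

\begin{proof}
Fix a set $I$ of indices, and let $t_I$ be the radius obtained after moving the
points $X_i$, $i\in I$, to $x$. It depends only on the other observations. If the
points indexed by $I$ lie in $\B(x,t)$, this move does not change $N(x,r)$ for
$r\ge t$. Since $r^aN(x,r)$ is nondecreasing in $r$, it follows that $\hat I=I$ if
and only if $\{i:X_i\in\B(x,t_I)\}=I$, and that $\hat\tau=t_I$ in this case. It
remains to condition on the observations outside $I$.
\end{proof}

\subsection{Intermediary Results}

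The first proposition expresses that $\mu$ is nearly invariant along $V$ at small
scales, a fact known for tangent measures \cite{dnm}. Its test function is the
kernel behind the mean shift identity of \cite{fh}. Put
\[
\varphi(z)=\tfrac12(r^2-\|z-x\|^2)_+,\qquad H(x,r)=\int\varphi\,d\mu .
\]

\begin{proposition}\label{prop:moments}
Under Assumption \ref{as:lip}, for $\mu$-almost every $x$ the function $m$ is
differentiable along $V$ at $x$ and, with $\B=\B(x,r)$ and $r\to0$,
\begin{align}
P_x\int_\B(z-x)\,d\mu&=o(r\mu(\B)),\label{eq:m1}\\
P_x\int_\B(z-x)(m(z)-m(x))\,d\mu&=H(x,r)\nabla_\mu m(x)+o(r^2\mu(\B)),\label{eq:m2}\\
P_x\int_\B(z-x)(z-x)\tp d\mu&=H(x,r)P_x+o(r^2\mu(\B)).\label{eq:m3}
\end{align}
\end{proposition}

\begin{proof}
Suppose first that $m$ is Lipschitz. Fix $j$, and let $F$ be a flow with density
$v(z)=P_ze_j$, as given by Lemma \ref{lem:am}(b). Outside $\B$ the function
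$\varphi$ is at its minimum, so $\partial_F\varphi$ vanishes there whenever it
exists. Hence $\partial_F\varphi=-\ind_\B\,(z-x)\tp\vec F$ holds $|F|$-almost
everywhere. Lemma \ref{lem:am}(c), applied to $\varphi$ and to
$\varphi\cdot(m-m(x))$, gives
\begin{align*}
\int_\B(z-x)\tp dF&=\int\varphi\,d(\dv F),\\
\int_\B(m(z)-m(x))(z-x)\tp dF&=\int\varphi\,\partial_Fm\,d|F|
+\int\varphi\cdot(m-m(x))\,d(\dv F).
\end{align*}
The measure $\partial_Fm\,|F|$ has density
$v\tp\nabla_\mu m=e_j\tp\nabla_\mu m$. By Lemma \ref{lem:bes}(a), at almost every
$x$ we may replace it on $\B$ by $e_j\tp\nabla_\mu m(x)\,\mu$, and $F$ by
$P_xe_j\,\mu$, with errors $o(\mu(\B))$ in total variation. The same lemma gives
$|\dv F|(\B)=O(\mu(\B))$, so the two integrals against $\dv F$ are $O(r^2\mu(\B))$
and $O(r^3\mu(\B))$. This proves the $j$-th coordinates of \eqref{eq:m1} and
\eqref{eq:m2}. Applying \eqref{eq:m2} to the coordinate functions yields
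\eqref{eq:m3}.

For general $m$ we use the device of \cite{maly}. For an integer $l$ and a ball
$U$ with rational centre and radius on which $m$ is bounded, define
\[
f^+(z)=\sup_{y\in U}\{m(y)-l\|z-y\|\},\qquad f^-(z)=\inf_{y\in U}\{m(y)+l\|z-y\|\}.
\]
These functions are $l$-Lipschitz, and $f^-\le m\le f^+$ on $U$. By Assumption
\ref{as:lip}, the countably many sets $E=U\cap\{f^-=f^+\}$ cover almost every
point. At almost every $x\in E$, both $f^+$ and $f^-$ are differentiable along
$V$. Their derivatives agree because $f^+-f^-$ has a local minimum at $x$. So
$\nabla_\mu m(x)$ exists and equals $\nabla_\mu f^+(x)$. For small $r$ we have
$|m-f^+|\le2lr\ind_{E^c}$ on $\B$, and $\mu(\B\setminus E)=o(\mu(\B))$ for almost
every $x\in E$. Thus \eqref{eq:m2} passes from $f^+$ to $m$.
\end{proof}

Let $\mathcal G=\{x\in\supp\mu:V(x)\neq\{0\}\}$.

\begin{proposition}\label{prop:growth}
For $\mu$-almost every $x\in\mathcal G$, we have $\mu(\B(x,r))=O(r)$ and, for all
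small $r$,
\begin{equation}\label{eq:reverse}
\mu(\B(x,r/4))\le\tfrac34\,\mu(\B(x,r)).
\end{equation}
\end{proposition}

\begin{proof}
By minimality, $V=\{0\}$ almost everywhere on any $\mathcal H^1$-null set. So the
first claim follows from Lemma \ref{lem:bes}(b). For the second, let
$t=\mu(\B(x,r/4))/\mu(\B(x,r))$, and multiply \eqref{eq:m3} on both sides by a
unit vector of $V(x)$. After division by $r^2\mu(\B)$, the left side is at most
$t/16+1-t$ and the right side is at least $15t/32-o(1)$. Hence
$t\le32/45+o(1)$, and $32/45<3/4$.
\end{proof}

The next result is the key to Theorem \ref{th:stone}. Its difficulty is that the
mass of the ball is prescribed, so that the radius ranges over arbitrarily many
scales as the centre varies. The counting argument is an analogue for measures of
the linear bound on well-separated pairs in \cite{ck}. For $a\in\{0,4\}$ and
$p>0$, let
\[
\rho(x)=\sup\{r\ge0:r^a\mu(\B(x,r))\le p\},\qquad
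\mathcal A_{p,\epsilon}=\big\{x\in\mathcal G:\rho(x)^a\mu(\B(x,\rho(x)/2))\le\epsilon p\big\}.
\]

\begin{proposition}\label{prop:doubling}
For every $\epsilon>0$, $\ \limsup_{p\to0}\mu(\mathcal A_{p,\epsilon})\le C_D\,\epsilon$.
\end{proposition}

\begin{proof}
Let $\kappa$ be the smallest power of two with $\kappa\ge32D$, and let
$r_0\le1/\kappa$. For almost every $x\in\mathcal G$, the radius $\rho(x)$ is
positive and tends to $0$ with $p$. By Proposition \ref{prop:growth}, it is enough
to bound by $C_D\epsilon$ the mass of the set $\mathcal A$ of points
$x\in\mathcal A_{p,\epsilon}$ such that $0<\rho(x)\le r_0/16$ and
\eqref{eq:reverse} holds for all $r\le r_0$.

For dyadic $r\le r_0/8$, put $p_r=pr^{-a}/3$, and let $Z_r$ be a maximal
$r/4$-separated subset of $\mathcal A\cap\{r/2\le\rho<r\}$. The balls $\B(z,r/4)$,
$z\in Z_r$, cover this set, and each has mass at most $48\epsilon p_r$. Therefore
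\begin{equation}\label{eq:cover}
\mu(\mathcal A)\le48\,\epsilon\sum_rp_r\,\#Z_r .
\end{equation}
Let $z\in Z_r$. Then $\mu(\B(z,r))>3p_r$, because $r>\rho(z)$. By
\eqref{eq:reverse}, the shell $\B(z,8r)\setminus\B(z,2r)$ has mass at least
$\mu(\B(z,2r))/3\ge p_r$. So $\B(z,8r)$ contains two sets of mass at least $p_r$
that are at distance at least $r$ from each other.

Translate the dyadic grid by a uniform random vector of $[0,1]^D$, and let
$\mathcal Q_t$ be its partition into cubes of side $t$. Define
\[
\Phi(r)=\sum_{Q\in\mathcal Q_{\kappa r}}\min(\mu(Q),p_r)\in[0,1].
\]
Let $Q\in\mathcal Q_{\kappa r}$. Since $p_{r/\kappa^2}\ge p_r$ and
$\min(\cdot,p_r)$ is subadditive, the subcubes of $Q$ contribute at least
$\min(\mu(Q),p_r)$ to $\Phi(r/\kappa^2)$. If $Q$ contains a ball $\B(z,8r)$ with
$z\in Z_r$, they contribute at least $2p_r$. Indeed they have diameter less than
$r$, so none of them meets both of the sets above.

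A given ball $\B(z,8r)$ lies in a single cube of $\mathcal Q_{\kappa r}$ with
probability at least $1-16D/\kappa\ge1/2$, and such a cube contains at most $C_D$
points of $Z_r$. Consequently
\[
p_r\,\#Z_r\le C_D\,\E\big[\Phi(r/\kappa^2)-\Phi(r)\big].
\]
The sum of these expectations over $r$ telescopes and is at most $2\log_2\kappa$.
We conclude with \eqref{eq:cover}.
\end{proof}

The following proposition shows that the part of a gradient orthogonal to $V$ can
be changed by a uniformly small perturbation. Related statements are in
\cite{bcj,abm}, and we include the short duality proof. Let
$\mathcal L=\{g\in C_c^\infty(\R^D):\sup\|\nabla g\|\le1\}$.

\begin{proposition}\label{prop:flex}
Let $f\in\mathcal L$, and let $w$ be a Borel field with $\|w\|\le1$ and
$P_xw(x)=P_x\nabla f(x)$ almost everywhere. Then $(f,w)$ lies in the closure of
$\{(g,\nabla g):g\in\mathcal L\}$ in $C_0(\R^D)\times L^1(\mu)$.
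\end{proposition}

\begin{proof}
Otherwise, since this set is convex, there are a finite measure $\eta$ and a
bounded field $\phi$ such that
\[
\int f\,d\eta+\int\phi\tp w\,d\mu>c:=\sup_{g\in\mathcal L}
\Big(\int g\,d\eta+\int\phi\tp\nabla g\,d\mu\Big).
\]
By the Hahn--Banach and Riesz theorems, there is a vector measure $\Sigma$ of
total variation $c$ such that the bracket equals $\int\nabla g\tp d\Sigma$ for all
$g\in C_c^\infty$. Then $\Sigma-\phi\mu$ is a flow, with divergence $-\eta$. Write
$\Sigma=u\mu+\Sigma'$, with $\Sigma'$ singular. Lemma \ref{lem:am}(b) gives
$u-\phi\in V$, so $\phi\tp(w-\nabla f)=u\tp(w-\nabla f)$. We obtain the
contradiction
\[
\int f\,d\eta+\int\phi\tp w\,d\mu=\int\nabla f\tp d\Sigma+\int u\tp(w-\nabla f)\,d\mu
=\int\nabla f\tp d\Sigma'+\int u\tp w\,d\mu\le c.\qedhere
\]
\end{proof}

The last proposition serves for both bounds in Theorem \ref{th:rate}. Write
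$h=h_n$.

\begin{proposition}\label{prop:packing}
Suppose that $\supp\mu$ has diameter at most $1$. There are finitely many points
$x_j\in\supp\mu$ such that, with $h_j=h(x_j)\le1$ and $W=\sum_j1/(nh_j^2)$:
\begin{itemize}
\item[(a)] the balls $\B(x_j,4h_j)$ are disjoint;
\item[(b)] each $x\in\supp\mu$ is within distance $8h(x)$ of some $x_j$ with
$h_j\le h(x)$;
\item[(c)] $1/(nh_j^4)\le\mu(\overline{\B}(x_j,h_j))\le\mu(\B(x_j,2h_j))\le C_D/(nh_j^4)$;
\item[(d)] $W/16\le\int h^2d\mu\le C_DW$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $h$ is $1$-Lipschitz by inclusion of balls, and
$n^{-1/4}\le h\le1$ on $\supp\mu$. Choose $x_j$ successively to minimize $h$ over
the compact set of points $x\in\supp\mu$ such that $\|x-x_i\|\ge4h(x)+4h_i$ for
all $i<j$. This set is empty after finitely many steps, and (a) holds. For (b),
take the first $j$ that excludes $x$.

We claim that $h\ge h_j/4$ on $\supp\mu\cap\B(x_j,2h_j)$. Otherwise (b) would give
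$i\ne j$ with $\|x_i-x_j\|<4h_j$, against (a). This set can thus be covered by
$C_D$ balls of radius $h_j/4$, centred in it, each of mass at most $256/(nh_j^4)$.
This is the last inequality of (c). The first follows from the definition of $h$.
Together with the claim and (a), it gives the first inequality of (d).

Finally, let $r$ be dyadic. By (b), the set $\supp\mu\cap\{r/2<h\le r\}$ is
covered by $C_D\,\#\{j:h_j\le r\}$ balls of radius $r/2$ centred in it, each of
mass at most $16/(nr^4)$. Hence
$\int h^2d\mu\le C_D\sum_j\sum_{r\ge h_j}1/(nr^2)\le C_DW$.
\end{proof}

\subsection{Proof of Theorem \ref{th:stone}}

We begin with sufficiency, for both radii. Put $p=k/(2n)$, which tends to $0$, and
fix $\epsilon>0$. There is nothing to prove where $V=\{0\}$. By Proposition
\ref{prop:doubling} and dominated convergence, it is enough to show the following
for almost every $x\in\mathcal G$: the vector $P_x\hat\beta(x)$ tends to
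$\nabla_\mu m(x)$ in probability along the values of $n$ for which
$x\notin\mathcal A_{p,\epsilon}$. Fix $x$ at which Assumption \ref{as:lip} and
Propositions \ref{prop:moments} and \ref{prop:growth} apply. By Lemma
\ref{lem:bes}(a), we may also assume that $\E[Y^2\mid X\in\B(x,r)]$ stays bounded
as $r\to0$.

\paragraph{The neighbourhood.}
Let $\rho=\rho(x)$, $\bar N=k\rho^{-a}$ and $N=N(x,\hat\tau)$. Since
$x\in\supp\mu$ and $k/n\to0$, we have $\rho\to0$ and $\hat\tau\to0$ in
probability. Moreover $\bar N\rho^2\to\infty$. This is clear if $a=4$. If $a=0$,
then $p<\mu(\B(x,2\rho))=O(\rho)$, so $\bar N\rho^2$ is at least of order
$k^3/n^2$.

The binomial variable $N(x,\rho)$ has mean at most $\bar N/2$, and $N(x,\rho/2)$
has mean at least $\epsilon\bar N/2$. So, with probability tending to one,
$N(x,\rho)\le\bar N$ and $N(x,\rho/2)\ge\epsilon\bar N/4$. On this event
$\hat\tau\ge\rho$ and $N\le k\hat\tau^{-a}\le\bar N$. Therefore
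\begin{equation}\label{eq:theta}
\theta:=\frac{\hat H}{N\hat\tau^2}\ge\frac38\,\frac{N(x,\rho/2)}{N}\ge\frac{3\epsilon}{32},
\qquad N\hat\tau^2\ge\frac{\epsilon\bar N\rho^2}{4}\to\infty .
\end{equation}

\paragraph{The empirical moments.}
Put $U_i=(X_i-x)/\hat\tau$ and $R_i=(Y_i-m(x))/\hat\tau$, and let a bar denote an
average over the ball. Then $\theta=\frac12(1-\overline{\|U\|^2})$ and
\[
\mathbf S:=\frac{\hat S}{N\hat\tau^2}=\overline{UU\tp}-\bar U\bar U\tp,\qquad
\mathbf c:=\frac{\hat c}{N\hat\tau^2}=\overline{UR}-\bar U\bar R .
\]
Condition as in Lemma \ref{lem:cond}. Each of these averages has conditional
variance $O(1/(N\hat\tau^2))$, so it is within $o_\Prob(1)$ of its conditional
mean. The conditional means of $R_i$ and $U_iR_i$ are bounded, by Assumption
\ref{as:lip}. Proposition \ref{prop:moments}, at $r=\hat\tau$, now gives
\begin{equation}\label{eq:emp}
P_x\mathbf S=\theta P_x+o_\Prob(1),\qquad
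P_x\mathbf c=\theta\,\nabla_\mu m(x)+o_\Prob(1),\qquad\mathbf c=O_\Prob(1).
\end{equation}

\paragraph{The slope.}
By \eqref{eq:theta}, $\hat H\ge2$ with probability tending to one. Then $\hat\Pi$
projects onto the eigenspaces of $\mathbf S$ with eigenvalue below $\theta/2$. On
its range, $\theta I-\mathbf S$ has an inverse of norm at most $2/\theta$. As
$P_x(\theta I-\mathbf S)=o_\Prob(1)$, we get $P_x\hat\Pi=o_\Prob(1)$.

Problem \eqref{eq:est} is unconstrained in the other directions, so
$(I-\hat\Pi)(\mathbf S\hat\beta-\mathbf c)=0$. It follows that
$\|\hat\beta\|\le M+2\|\mathbf c\|/\theta=O_\Prob(1)$, and then that
\[
P_x(\mathbf S\hat\beta-\mathbf c)=P_x\hat\Pi(\mathbf S\hat\beta-\mathbf c)=o_\Prob(1).
\]
By \eqref{eq:emp}, the left side equals
$\theta(P_x\hat\beta-\nabla_\mu m(x))+o_\Prob(1)$. Sufficiency follows from
\eqref{eq:theta}.

\paragraph{Necessity.}
The condition $k/n^{2/3}\to\infty$ is necessary by Theorem
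\ref{th:converse}(i). Suppose that $k\ge cn$ along a subsequence, with $c>0$. Let
$\mu$ be uniform on the segment $[0,1]e_1$, and observe
$m(z)=\omega^{-1}\sin(\omega z_1)$ without noise. With probability tending to one,
$e_1\tp\hat Se_1\ge c'N$, where $c'>0$ depends only on $c$. Since $b=0$ is
feasible in the convex problem \eqref{eq:est}, we have
$\hat\beta\tp\hat S\hat\beta\le\sum_iY_i^2\le N\omega^{-2}$. Thus
$|e_1\tp\hat\beta|\le1/(\omega\sqrt{c'})$, whereas the derivative is
$\cos(\omega z_1)$. Consistency fails for large $\omega$. \qed

\subsection{Proof of Theorem \ref{th:converse}}

\paragraph{Proof of (i).}
Let $\mu$ be uniform on $[0,1]e_1$, which we identify with $[0,1]$, and let the
noise be standard Gaussian. Let $m(z)=\alpha+bz$, where $\alpha$ is drawn from
$\mathcal N(0,1)$ and $b\in\{0,1\}$. A universally consistent estimator would give,
by dominated convergence in $\alpha$, a test of $b=0$ against $b=1$ whose errors
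tend to zero.

Condition on $X,X_1,\ldots,X_n$. The responses of the neighbours are
$\alpha'+b(X_i-X)+\varepsilon_i$, where $\alpha'\sim\mathcal N(bX,1)$. Even if
$\alpha'$ is revealed, the Kullback divergence between the two hypotheses is at
most $\frac12(1+\sum_i|X_i-X|^2)$, the sum being over the $k$ neighbours. This sum
is $O_\Prob(k^3/n^2)$. Along a subsequence it is bounded in probability, so no
such test exists.

\paragraph{Proof of (ii).}
Let $Z$ be uniform on the unit ball $\mathcal K$ of the norm, with covariance
$\Sigma$. Suppose first that $\mu$ is uniform on a finite union $\Omega$ of boxes,
and put
$r_n=(k\operatorname{vol}(\Omega)/(n\operatorname{vol}(\mathcal K)))^{1/D}$. At an
interior point $x$, the empirical law of the rescaled neighbours $(X_i-x)/r_n$
converges weakly, in probability, to the law of $Z$. Define $\hat S$ and $\hat c$
from these neighbours. Then $\hat S/(kr_n^2)\to\Sigma$.

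If $\limsup\lambda/(kr_n^2)>0$, take a linear function $m$ with a small nonzero
slope. Along a subsequence, $2\|\hat c\|_\infty\le\lambda$ with probability
tending to one. Then $\tilde\beta=0$, and consistency fails. We may therefore
assume that $\lambda=o(kr_n^2)$, a condition that does not depend on $\Omega$. The
optimality conditions give $\|\hat S\tilde\beta-\hat c\|_\infty\le\lambda/2$. If
the responses near $x$ equal $r_n\sin(\zeta\tp X_i/r_n)$ up to a constant, the
symmetry of $\mathcal K$ yields
\begin{equation}\label{eq:wave}
\tilde\beta(x)=b(\zeta)\cos(\zeta\tp x/r_n)+o_\Prob(1),\qquad
b(\zeta)=\Sigma^{-1}\E[Z\sin(\zeta\tp Z)].
\end{equation}

We argue as in \cite{eaton}. If $b(\zeta)$ were parallel to $\zeta$ for all
$\zeta\ne0$, the gradient of the characteristic function of $Z$ would be parallel
to $\Sigma\zeta$. That function would be constant on the connected sets
$\{\zeta\tp\Sigma\zeta=t\}$, the law of $\Sigma^{-1/2}Z$ would be rotation
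invariant, and $\mathcal K$ would be an ellipsoid. So there are $\zeta\ne0$ and a
unit vector $v\perp\zeta$ with $\alpha:=v\tp b(\zeta)>0$.

We now build finite unions $E_j\subset\R$ of closed intervals, and $2$-Lipschitz
functions $\phi_j$ that are constant on each interval of $E_j$. Let $\mu_j$ be
uniform on the set of points $z$ such that $\zeta\tp z\in E_j$ and whose
projection on $\zeta^\perp$ lies in a fixed cube. Start from $E_0=[0,1]$ and
$\phi_0=0$.

Given $(E_j,\phi_j)$ and $n$, compute $r_n$ from $\mu_j$. Let $\psi_j(y)$ be
$\phi_j(y)+r_n\sin(y/r_n)$ on the intervals $[l\pi r_n,(l+1)\pi r_n]$,
$l\in\mathbb Z$, that are contained in $E_j$, and $\phi_j(y)$ elsewhere. By
\eqref{eq:wave}, we can fix $n=n_j\ge j$ so large that
\begin{equation}\label{eq:fail}
\Prob\big(|v\tp\tilde\beta(X)|>\alpha/2\big)>1/2
\end{equation}
for the design $\mu_j$ and the function $\psi_j(\zeta\tp z)$, since the limit of
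the left side is $2/3$. Cut $E_j$ into intervals of length at most
$\delta_j\le2^{-j}$, and let $E_{j+1}$ be the union of their left halves. Let
$\phi_{j+1}$ agree with $\psi_j$ at their endpoints and outside $E_j$, be constant
on the left halves and be affine on the right halves. It is $2$-Lipschitz,
because $|\psi_j'|\le1$ on $E_j$.

All later designs give the same mass as $\mu_j$ to each small interval. All later
functions are $2$-Lipschitz and agree with $\psi_j$ at the endpoints and outside
$E_j$. So $(\mu_j,\phi_j)$ converges to a limit $(\mu,\phi)$, and samples from
$(\mu,\phi)$ and from $(\mu_j,\psi_j)$ can be coupled within distance
$O(\delta_j)$, whatever the later choices. Under $(\mu_j,\psi_j)$ there are almost
surely no ties and $\hat S$ is invertible, so $\tilde\beta(X)$ is continuous at
almost every realization of $X$ and the data. If $\delta_j$ is chosen small
enough, \eqref{eq:fail} therefore holds at $n=n_j$ under $(\mu,\phi)$.

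The law $\mu$ is the product of a measure on $\R\zeta$ with the uniform law on a
cube of $\zeta^\perp$. Hence $v\in V$, and $m(z)=\phi(\zeta\tp z)$ has derivative
$0$ along $v$. Since \eqref{eq:fail} holds at every $n_j$, the estimator is not
consistent.

\paragraph{Proof of (iii).}
Dividing $v$ and $\hat g_n$ by $\max(1,\|v\|)$, we may assume that $\|v\|\le1$.
Let $u(x)$ be the unit vector in the direction of $v(x)-P_xv(x)$, or $0$ if this
vector vanishes. Then $\alpha:=\int v\tp u\,d\mu>0$. Put $\delta=\alpha/6$. Let
$\Theta_n(m)$ be the expectation of $\hat g_n(X)$ truncated to $[-1,1]$. As the
noise is Gaussian, $\Theta_n$ is continuous for the uniform norm.

Start from $f_0=0$. Given $f_j\in\mathcal L$, apply Proposition \ref{prop:flex} to
\[
w(x)=P_x\nabla f_j(x)+(-1)^{j+1}\big(1-\|P_x\nabla f_j(x)\|\big)u(x).
\]
It gives $f_{j+1}\in\mathcal L$ with
$\|\nabla f_{j+1}-w\|_{L^1(\mu)}\le2^{-j-1}\delta$, and uniformly as close to $f_j$
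as we wish. By induction $\int\|P_x\nabla f_j\|\,d\mu\le\delta$. So for $j\ge1$,
\[
\|\nabla f_j-(-1)^ju\|_{L^1(\mu)}\le3\delta\qquad\text{and}\qquad
(-1)^j\int v\tp\nabla f_j\,d\mu\ge\alpha/2 .
\]
Once $f_j$ is built, consistency at $f_j$ gives $n_j\ge j$ with
$(-1)^j\Theta_{n_j}(f_j)>\alpha/4$. We take all later increments so small that the
sequence converges uniformly and that its limit $m$ satisfies the same inequality.
Then $m$ is $1$-Lipschitz and $\Theta_n(m)$ has no limit. \qed

\subsection{Proof of Theorem \ref{th:rate}}

In this proof $r$ ranges over $\{1,1/2,1/4,\ldots\}$, and $Z_r$ is a maximal
$r/4$-separated subset of $\supp\nu$. We first show that
\begin{equation}\label{eq:master}
\mathcal R(\hat\beta_\star,m)\le C\,\Xi\sum_r\sum_{z\in Z_r}
\min\Big(\frac1{nr^2},\ r^2\mu(\B(z,3r))\Big).
\end{equation}

\paragraph{The error in the empirical norm.}
Fix $x$, and let $e=\hat\beta_\star(x)-\nabla m(x)$ and
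$\mathcal E=e\tp(\hat S+I)e$. Let $\mathbb X$ be the matrix whose rows are the
centred neighbours, so that $\hat S=\mathbb X\tp\mathbb X$. Let $w$ be the vector
of the residuals $Y_i-m(x)-\nabla m(x)\tp(X_i-x)$. The slope $\nabla m(x)$ is
feasible in the convex problem \eqref{eq:est}, which gives
$\|\mathbb Xe\|^2\le w\tp\mathbb Xe$. So $\|\mathbb Xe\|$ is at most the norm of
the projection of $w$ onto the range of $\mathbb X$, and
\[
\E[e\tp\hat Se\mid X_1,\ldots,X_n]\le L^2\hat\tau_\star^4N(x,\hat\tau_\star)+D\sigma^2
\le L^2+D\sigma^2 .
\]
Moreover $\|\hat\Pi e\|\le2M$ and $\|(I-\hat\Pi)e\|^2\le e\tp\hat Se$. Hence
\begin{equation}\label{eq:energy}
\E[\mathcal E\mid X_1,\ldots,X_n]\le4(L^2+M^2+D\sigma^2).
\end{equation}

\paragraph{From the empirical norm to the derivative.}
Take $x=\xi$, and let $r$ be such that $r\le\hat\tau_\star(\xi)<2r$. Choose
$z\in Z_r$ with $\|\xi-z\|<r/4$. The ball $\B_z=\B(z,r/2)$ is contained in
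$\B(\xi,\hat\tau_\star(\xi))$. With $\phi_z(y)=(1,y-z)\in\R^{D+1}$, define
\[
G_z=I+\sum_{i:X_i\in\B_z}\phi_z(X_i)\phi_z(X_i)\tp,\qquad
\ell_z(y)=\ind_{\B_z}(y)\,\phi_z(y)\tp G_z^{-1}\phi_z(y).
\]
Consider the affine function $\psi(y)=e\tp(y-\bar X)$, where $\bar X=\xi$ if there
is no neighbour. As $\|z-\bar X\|\le5/4$, we have $\psi=u\tp\phi_z$ with
$\|u\|^2\le3\|e\|^2$. Thus $u\tp G_zu\le3\mathcal E$, and the Cauchy--Schwarz
inequality gives $\psi^2\le3\mathcal E\ell_z$ on $\B_z$.

Let $\xi_r=\Gamma(T+r/4)$ if $T\le1/2$, and $\xi_r=\Gamma(T-r/4)$ otherwise. Both
$\xi$ and $\xi_r$ lie in $\B_z$. For each fixed $r$, the law of $\xi_r$ is at most
$2\nu\le2\Lambda\mu$. By Taylor's formula,
$|\dot\xi\tp e|\le(4/r)|\psi(\xi_r)-\psi(\xi)|+Kr\|e\|/8$. Therefore
\begin{equation}\label{eq:fd}
(\dot\xi\tp e)^2\le C\,\mathcal E\,\Big(\frac{\ell_z(\xi)+\ell_z(\xi_r)}{r^2}+K^2r^2\Big).
\end{equation}
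The inequalities $r\le\hat\tau_\star(\xi)<2r$ also imply the two events
\[
\mathcal S_z=\{N(z,r/2)\le r^{-4}\},\qquad
\mathcal T_z=\{1+N(z,3r)\ge(2r)^{-4}\},
\]
the second being automatic when $r=1$. Let $X_{n+1}$ be a further independent draw
from $\mu$. We apply \eqref{eq:energy} to \eqref{eq:fd}, sum over the possible
pairs $(r,z)$, and compare the laws of $\xi$ and $\xi_r$ with $\mu$. This bounds
$\mathcal R(\hat\beta_\star,m)$ by
\begin{equation}\label{eq:sum}
C\Lambda(L^2+M^2+D\sigma^2)\sum_r\sum_{z\in Z_r}
\Big(r^{-2}\,\E[\ell_z(X_{n+1})\ind_{\mathcal T_z}]+K^2r^2\mu(\B_z)\Prob(\mathcal S_z)\Big).
\end{equation}

\paragraph{Exchangeability.}
We bound the leverages by the argument of \cite{mr}. Let $\ell_z^+$ be defined
like $\ell_z$, but from all $n+1$ points. The Sherman--Morrison formula gives
$\ell_z^+=\ell_z/(1+\ell_z)\ge\ell_z/3$ at the point $X_{n+1}$. Taking a trace,
$\sum_{i\le n+1}\ell_z^+(X_i)\le D+1$. When $X_{n+1}\in\B_z$, the event
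$\mathcal T_z$ says that at least $(2r)^{-4}$ of the $n+1$ points fall in
$\B(z,3r)$, which is a symmetric condition. By exchangeability and Markov's
inequality,
\[
\E[\ell_z(X_{n+1})\ind_{\mathcal T_z}]\le\frac{3(D+1)}{n+1}
\min\big(1,\ 16(n+1)r^4\mu(\B(z,3r))\big).
\]
Similarly, $\mu(\B_z)\Prob(\mathcal S_z)$ is the probability that $X_{n+1}$ falls
in $\B_z$ and that at most $1+r^{-4}$ of the $n+1$ points do. It is therefore at
most $\min(\mu(\B_z),2/(nr^4))$. Inserting both bounds in \eqref{eq:sum} proves
\eqref{eq:master}.

\paragraph{Proof of (i).}
We have $\#Z_r\le8^dAr^{-d}$ and $\sum_{z\in Z_r}\mu(\B(z,3r))\le J$. So the double
sum in \eqref{eq:master} is at most $\sum_r\min(8^dAr^{-d-2}/n,\,Jr^2)$. Splitting
it at $r=(8^dA/n)^{1/(4+d)}$ gives the result.

\paragraph{Proof of (ii).}
Consider first the points $z\in Z_r$ such that $\B(z,3r)$ meets
$\supp\mu\cap\{h\le r\}$. By Proposition \ref{prop:packing}(b), each is within
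$11r$ of some $x_j$ with $h_j\le r$. Their total contribution to the double sum in
\eqref{eq:master} is at most $C_D\sum_j\sum_{r\ge h_j}1/(nr^2)\le C_DW$. The other
points contribute at most $J\sum_rr^2\mu\{h>r\}\le2J\int h^2d\mu$. We conclude
with Proposition \ref{prop:packing}(d).

\paragraph{Proof of (iii).}
We use Assouad's method. Let $\overline\B_j=\overline\B(x_j,h_j)$. By Proposition
\ref{prop:packing}(c) and the hypotheses, some vector $u_j$ of the canonical basis
satisfies
\[
\E\big[(u_j\tp\dot\xi)^2\ind_{\overline\B_j}(\xi)\big]\ge\frac1{D\Lambda^3nh_j^4}.
\]
Let $\chi:\R^D\to[0,1]$ be smooth, equal to $1$ on $\B(0,3/2)$ and supported in
$\B(0,2)$. Define
\[
g_j(z)=c_0h_j\,u_j\tp(z-x_j)\,\chi\big((z-x_j)/h_j\big),\qquad
m_\omega=\sum_j\omega_jg_j,\quad\omega_j\in\{0,1\}.
\]
The supports are disjoint and $h_j\le1$, so all the $m_\omega$ belong to
$\mathcal F$ if $c_0$ is small. Changing $\omega_j$ moves the law of the sample by
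the Kullback divergence $n\int g_j^2d\mu/(2\sigma^2)\le C_Dc_0^2/\sigma^2$, by
Proposition \ref{prop:packing}(c). For small $c_0$, the total variation distance
is then at most $1/2$.

On $\overline\B_j$ we have $\nabla m_\omega=\omega_jc_0h_ju_j$. Averaging over the
two values of $\omega_j$, the part of the risk of any estimator that comes from
$\{\xi\in\overline\B_j\}$ is at least
\[
\frac18\,c_0^2h_j^2\,\E\big[(u_j\tp\dot\xi)^2\ind_{\overline\B_j}(\xi)\big]
\ge\frac{c_0^2}{8D\Lambda^3}\cdot\frac1{nh_j^2}.
\]
Summing over $j$ and averaging over $\omega$ gives the lower bound
$c_0^2W/(8D\Lambda^3)$. Proposition \ref{prop:packing}(d) completes the proof. \qed

\subsection{Proof of Theorem \ref{th:higher}}

The previous proof applies with three changes.

First, let $\psi$ be the fitted polynomial minus the Taylor polynomial of $m$ at
$x$, which is feasible. The coefficients of $\psi$ are bounded by $2M$. The
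argument that led to \eqref{eq:energy} bounds the conditional mean of
$\mathcal E=1+\sum_i\psi(X_i)^2$, the sum being over the neighbours. With
$\phi_z(y)$ the vector of monomials in $y-z$ of degree at most $q$, we again have
$\psi^2\le c_1\mathcal E\ell_z$ on $\B_z$, where $c_1$ depends on $D,s,M$. The
leverages $\ell_z$ remain bounded, and $D+1$ becomes the number of monomials.

Second, $\psi\circ\Gamma$ has bounded H\"older norm of order $s$. Its derivative at
$T$ is thus within $O(r^{s-1})$ of that of its Lagrange interpolant at the times
$T\pm lr/(4q)$, $0\le l\le q$, with the sign chosen as before. So \eqref{eq:fd}
holds with $q+1$ leverages in place of two, and with $r^{2s-2}$ in place of
$K^2r^2$. The exchangeability step, with $2s$ in place of the exponent $4$, gives
\eqref{eq:master} with the summand $\min(1/(nr^2),r^{2s-2}\mu(\B(z,3r)))$.

Third, Proposition \ref{prop:packing} holds with the same proof and the same $W$,
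with $h_j^{2s}$ in (c), $\int h^{2s-2}d\mu$ in (d), and constants that depend also
on $s$. Parts (i) and (ii) follow by the same summations. Part (iii) follows on
replacing the factor $c_0h_j$ in $g_j$ by $c_0h_j^{s-1}$. \qed

\end{document}
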